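# Energy Exchanges and Gross Substitutes in the Optimistic Trilevel Model for Demand-Side Management

Claude

*Autonomous unpublished manuscript*

## Abstract

In the trilevel pricing model of Aussel, Brotcorne, Lepaul and von Niederhäusern, an electricity supplier faces a competitor with fixed prices and sells to local agents and aggregators, who may resell energy to each other. These authors showed that, in the optimistic setting, such exchanges can be discarded under a condition on the prices together with a monotonicity condition on the profit. We sharpen this result, for nonnegative loads, quadratic inconvenience and continuous production costs. One reseller per time slot is always enough. With at least two intermediate actors, exchanges can be discarded for all competitor prices and all costs if and only if the demand of each of these actors has the gross substitutes property. For positive base demands, this means that there is no aggregator or that there are at most two slots. In any market, a nondiscriminating competitor is sufficient by itself, and so is the monotonicity condition. When both fail, discarding exchanges can cost the supplier its whole profit.

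For rational data, a global optimum can be computed in polynomial time if there is no aggregator and the costs are convex quadratic, or if the number of slots is fixed and the costs are linear. The problem is NP-hard with one aggregator, one end user and linear costs, and also with two slots and convex quadratic costs.

*Keywords:* OR in energy, Demand-side management, Trilevel programming, Gross substitutes, Computational complexity

## 1. Introduction

Time-dependent prices allow an electricity supplier to move consumption towards the hours in which production is cheap. The clients react after the prices are announced, so this form of demand-side management leads to leader-follower problems. Bilevel models of this kind include Zugno et al. (2013), Afşar et al. (2016) and, for the joint design of periods and prices, Bulaich Mehamdi et al. (2026). A third level appears in Gkatzikis et al. (2013), where aggregators pay end users to shift their loads.

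Global solutions of such problems are usually hard to obtain. Kovács (2018) proves that a bilevel tariff problem is NP-hard, and Aussel et al. (2026) study reformulations and the complexity of general single-leader-multi-follower problems. On the positive side, Shomalzadeh et al. (2021) reduce a personalized pricing problem with quadratic prosumers to a convex program, under sign conditions. Their model has no competitor, no resale and no third level.

The closest work is Aussel et al. (2020), hereafter ABLN, which introduces the trilevel demand-side management model (TDSM). Its intermediate level actors (ILAs) can trade among themselves, and therefore play a generalized Nash game. The main result of ABLN, their Proposition 3, gives an optimal solution without such exchanges. In every time slot it requires one of two price conditions, (H1) or (H2), **and** a monotonicity condition (M), all recalled in Subsection 2.3. ABLN compute local solutions of the resulting *revisited optimistic* problem and leave global methods open. We are not aware of a later improvement of their result.

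In this paper we keep the optimistic setting and prove the following.

- Without any of (H1), (H2), (M), every equilibrium can be replaced, at no loss for the supplier, by one with at most one reseller per slot (Proposition 3).
- Exchanges can be removed if (H2) **or** (M) holds in each slot. These conditions matter only for the aggregators (Proposition 4).
- With at least two ILAs, exchanges can be removed for all competitor prices and costs exactly when every ILA has the gross substitutes property (Proposition 5). In an example with three slots, removing them destroys the whole profit.
- Without aggregators and with convex costs, (TDSM) reduces to an explicit convex program (Proposition 6). With a fixed number of slots and linear costs, it is solvable in polynomial time (Proposition 7). It is NP-hard if either of these last two restrictions is dropped (Proposition 8).

Section 2 recalls the model, and Section 3 describes the demands and equilibria of the ILAs. Section 4 deals with the removal of exchanges and Section 5 with global resolution.

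## 2. Problem formulation

The actors are the leader $\hat s$, its competitor $\bar s$, the local agents $\ell\in\mathcal L$, the aggregators $a\in\mathcal A$ and the end users $i\in\mathcal I$. The end users are partitioned into nonempty sets $\mathcal I_a$, one per aggregator. We use the following notation.

- $H$ is the finite set of slots, and $\mathcal N=\mathcal L\cup\mathcal A$ is the set of ILAs. Bold letters denote vectors, which are compared coordinatewise.
- $e^h_{xs}\ge0$ is the energy bought by the ILA $x$ from the seller $s$ in slot $h$, at the price $p^h_{sx}$. A seller is a supplier or another ILA.
- $p^h_x=p^h_{\hat sx}\ge0$ and $q^h_x=p^h_{\bar sx}\ge0$ are the suppliers' prices. The profile $\mathbf q$ is given, and $q^h_{\min}=\min_xq^h_x$.
- A *consumer* $j\in\mathcal L\cup\mathcal I$ has a base demand $\mathbf d^0_j=(d^{h,0}_j)_h\ge0$ with total $W_j>0$. Its load lies in $\Delta_j=\{\mathbf d\ge0:\sum_hd^h=W_j\}$. We put $W=\sum_jW_j$.
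- The inconvenience of $j$ is $V_j(\mathbf d)=\sum_hv^h_j(d^h-d^{h,0}_j)^2$, with $v^h_j>0$. We put $b^h_j=1/(2v^h_j)$, and we associate with a load its *scaled shift* $\xi^h=(d^h-d^{h,0}_j)/b^h_j$. Thus $\sum_hb^h_j\xi^h=0$.

### 2.1. Local agents

An ILA chooses how much it buys and at what prices it sells. In ABLN, the price $p^h_{xy}$ is bounded, for each supplier, by a convex combination of that supplier's prices to $x$ and $y$, with weights chosen by $x$. Eliminating the weights gives

$$p^h_{xy}\le u^h_{xy}:=\min\big\{\max\{p^h_x,p^h_y\},\ \max\{q^h_x,q^h_y\}\big\}.$$

With $F_\ell=V_\ell$, the local agent $\ell$ solves

$$
(P_\ell)\qquad\min\ \sum_h\Big(\sum_sp^h_{s\ell}e^h_{\ell s}-\sum_{y\ne\ell}p^h_{\ell y}e^h_{y\ell}\Big)+F_\ell(\mathbf d_\ell)
\quad\text{s.t.}\quad
\begin{cases}
\sum_se^h_{\ell s}-\sum_{y\ne\ell}e^h_{y\ell}=d^h_\ell,\\
\mathbf d_\ell\in\Delta_\ell,\quad e^h_{\ell s}\ge0,\quad p^h_{\ell y}\le u^h_{\ell y}.
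\end{cases}
$$

ABLN exclude storage but do not list $\mathbf d_\ell\ge0$ among their constraints. We make it explicit. Appendix A shows that their result already needs it.

### 2.2. Aggregators and end users

Given rewards $\mathbf r\ge0$ from its aggregator, the end user $i$ maximizes $\mathbf r\cdot\mathbf d-V_i(\mathbf d)$ over $\Delta_i$. A load $\mathbf d$ is optimal if and only if there is a $\lambda$ with $r^h\le\xi^h+\lambda$ for all $h$, with equality when $d^h>0$. The payment is then $\boldsymbol\xi\cdot\mathbf d+\lambda W_i$, and $\mathbf r\ge0$ forces $\lambda\ge-\min_h\xi^h$. As in Proposition 1 of ABLN, the least payment that induces $\mathbf d$ is therefore

$$F_i(\mathbf d)=\boldsymbol\xi\cdot\mathbf d-W_i\min_h\xi^h .$$

It is obtained with $r^h=\xi^h-\min_g\xi^g$, so we call slot $h$ *rewarded* when $\xi^h>\min_g\xi^g$.

The problem $(P_a)$ of an aggregator has the same form as $(P_\ell)$. Its load is $\mathbf d_a=\sum_{i\in\mathcal I_a}\mathbf d_i$ with $\mathbf d_i\in\Delta_i$, and $\sum_{i\in\mathcal I_a}F_i(\mathbf d_i)$ replaces $F_\ell$.

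### 2.3. Electricity supplier

A generalized Nash equilibrium (GNE) is a family of decisions in which each ILA $x$ solves $(P_x)$, given the decisions of the others. Problem (TDSM) is

$$z^*=\max\Big\{\sum_h\Big(\sum_xp^h_xe^h_{x\hat s}-c^h\Big(\sum_xe^h_{x\hat s}\Big)\Big)\ :\ \mathbf p\ge0,\ \mathbf e\text{ is part of a GNE for }\mathbf p\Big\}.$$

The costs $c^h$ are only assumed continuous on $[0,W]$. Linear costs are written $c^h(T)=k^hT$.

A GNE is *exchange-free* if no ILA buys from another. We denote by $z^o\le z^*$ the optimal value over exchange-free GNEs.

Proposition 3 of ABLN states that $z^o=z^*$ if an optimal profile $\mathbf p$ satisfies, in each slot $h$, condition (M) and at least one of (H1) and (H2):

- (H1) $p^h_x\le q^h_x$ for all $x$;
- (H2) $q^h_x$ does not depend on $x$;
- (M) the function $(e_x)_x\mapsto\sum_xp^h_xe_x-c^h(\sum_xe_x)$ is increasing in each variable.

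## 3. From a trilevel model to demand functions

Each $F_j$ is continuous and strictly convex. For $\mathbf m\in\mathbb R^H$, we can thus define

$$D_j(\mathbf m)=\operatorname*{argmin}_{\mathbf d\in\Delta_j}\ \big(\mathbf m\cdot\mathbf d+F_j(\mathbf d)\big),\qquad D_a=\sum_{i\in\mathcal I_a}D_i .$$

For a local agent, the KKT conditions give

$$D^h_\ell(\mathbf m)=\max\{0,\ d^{h,0}_\ell+b^h_\ell(\lambda-m^h)\},\tag{1}$$

where $\lambda$ is the unique number for which the coordinates sum to $W_\ell$.

**Lemma 1.** *Let $D$ be the demand function of a consumer or of an ILA.*

*(a) $D$ is continuous, and is unchanged when the same constant is added to all prices.*

*(b) If $\mathbf m'\ge\mathbf m$, with equality in every slot where $D^h(\mathbf m)>0$, then $D(\mathbf m')=D(\mathbf m)$.*

*(c) $D^h$ is nonincreasing in $m^h$.*

*Proof.* It suffices to consider a consumer. Part (a) holds because the minimizer is unique, $\Delta_j$ is compact and the total load is fixed. In (b), the objective decreases nowhere and is unchanged at $D(\mathbf m)$. For (c), adding the optimality inequalities at $\mathbf m$ and $\mathbf m'$ gives $(\mathbf m-\mathbf m')\cdot(D(\mathbf m)-D(\mathbf m'))\le0$. □

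An ILA $x$ has the *gross substitutes* property, or *is GS*, if $D^h_x$ is nondecreasing in $m^g$ for all $g\ne h$. This notion is classical in general equilibrium theory, see Arrow et al. (1959).

**Proposition 1.** *Every local agent is GS. If $|H|\le2$, every aggregator is GS. If $|H|\ge3$, an aggregator whose end users have positive base demands in all slots is not GS.*

We first give optimality conditions for an end user $i$, whose index is omitted. For a vector $\mathbf m$, let $\bar m=\sum_hb^hm^h/\sum_hb^h$.

**Lemma 2.** *For $\mathbf d\in\Delta_i$ and $\mathbf m\in\mathbb R^H$, put*

$$\rho^h=d^{h,0}/b^h+2\xi^h+m^h-\bar m .$$

*(a) If $\boldsymbol\rho\ge0$ and $\rho^h=0$ in every rewarded slot, then $\mathbf d=D_i(\mathbf m)$.*

*(b) If $\mathbf d=D_i(\mathbf m)$, then $\rho^h\le0$ in every rewarded slot with $d^h>0$.*

*Proof of Lemma 2.* The load $D_i(\mathbf m)$ is given by the convex quadratic program

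$$\min_{\mathbf d,\lambda}\ \{\mathbf m\cdot\mathbf d+\boldsymbol\xi\cdot\mathbf d+\lambda W_i\ :\ \xi^h+\lambda\ge0\ \ \forall h,\ \ \mathbf d\in\Delta_i\}.\tag{2}$$

Its constraints are linear, so the KKT conditions are necessary and sufficient. Let $b^h\gamma^h\ge0$, $\mu^h\ge0$ and $\nu$ be the multipliers of $\xi^h+\lambda\ge0$, of $d^h\ge0$ and of the total load. Stationarity reads

$$\gamma^h=d^{h,0}/b^h+2\xi^h+m^h-\mu^h-\nu,\qquad\sum_hb^h\gamma^h=W_i .$$

Given the first equation, the second is equivalent to $\nu=\bar m-\bar\mu$. Stationarity thus amounts to $\gamma^h=\rho^h-\mu^h+\bar\mu$. For (a), take $\boldsymbol\mu=0$ and $\lambda=-\min_h\xi^h$. In (b), complementarity gives $\gamma^h=\mu^h=0$, hence $\rho^h=-\bar\mu\le0$. □

*Proof of Proposition 1.* In (1), raising $m^g$ cannot decrease $\lambda$, so it cannot decrease the other coordinates. The statement for $|H|\le2$ follows from Lemma 1(c), since the total load is fixed.

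For the last statement, name three slots $1,2,3$. Take $m^1=\varepsilon\ge0$, $m^3=-\tau$ and all other prices zero. With $\beta^h_i=b^h_i/\sum_gb^g_i$, choose

$$\tau=\min_{i\in\mathcal I_a}\frac{d^{3,0}_i}{b^3_i(1-\beta^3_i)},$$

and call *critical* the end users that attain the minimum. At the base demand,

$$\rho^3=d^{3,0}/b^3-\tau(1-\beta^3)-\varepsilon\beta^1 .$$

For $\varepsilon=0$, this is zero for the critical end users and positive for the others, and $\rho^h>0$ for $h\ne3$. By Lemma 2(a), all end users keep their base demands. The noncritical ones still do so for small $\varepsilon>0$.

For a critical end user, take $\xi^3=\varepsilon\beta^1/2$ and $\xi^h=-\beta^3\xi^3/(1-\beta^3)$ for $h\ne3$. For small $\varepsilon>0$, this load is feasible, only slot 3 is rewarded, $\rho^3=0$, and the other $\rho^h$ are positive. Hence it is optimal. Raising the price of slot 1 has strictly decreased the demand in slot 2. □

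We now describe all the equilibria. Given $\mathbf p$, put $m^h_x=\min\{p^h_x,q^h_x\}$. From the definition of $u^h_{xy}$,

$$u^h_{xy}\ge\max\{m^h_x,m^h_y\},\quad\text{with equality if }\mathbf p\le\mathbf q.\tag{3}$$

**Proposition 2.** *Let $\mathbf p\ge0$. Purchases and loads that satisfy the balance equations are part of a GNE if and only if:*

- *(E1) every consumer $j$ has load $D_j(\mathbf m_x)$, where $x$ is $j$ itself or its aggregator;*
- *(E2) if $x$ buys from a supplier $s$ in slot $h$, then $p^h_{sx}=m^h_x$;*
- *(E3) if $x$ buys from an ILA $y$ in slot $h$, then $u^h_{xy}=m^h_x$.*

*Proof.* Fix the decisions of the ILAs other than $x$. This fixes the quantities that $x$ sells, and the lowest price $\pi^h_x\le m^h_x$ offered to $x$ by any seller. The decision of $x$ is optimal exactly when it charges the upper bound on each positive sale, it buys only at the prices $\boldsymbol\pi_x$, and its consumers have the loads $D_j(\boldsymbol\pi_x)$.

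In a GNE, a purchase of $x$ from an ILA $y$ is therefore made at the price $u^h_{xy}\ge m^h_x$. A purchase from a supplier also costs at least $m^h_x$. Hence $\pi^h_x=m^h_x$ whenever $x$ buys in slot $h$, which gives (E2) and (E3). In particular $\pi^h_x=m^h_x$ whenever $d^h_x>0$, and Lemma 1(b) gives (E1).

Conversely, set all resale prices at their upper bounds. Then $\boldsymbol\pi_x=\mathbf m_x$, and (E1)–(E3) imply that every decision is optimal. □

In particular, every exchange takes place at the price $\max\{m^h_x,m^h_y\}$. Proposition 2 of ABLN proves this under (H1) or (H2). It also follows that $z^o$ is the value of their revisited optimistic problem, in which the ILAs are not allowed to trade.

## 4. Reformulations with and without energy exchanges

### 4.1. A formulation with one reseller per slot

A *plan* is a pair $(\mathbf m,\mathbf t)$ with $0\le\mathbf m\le\mathbf q$ and $0\le\mathbf t_x\le D_x(\mathbf m_x)$ for all $x$. Here $t^h_x$ is the part of the load of $x$ that the leader produces. The profit of the plan is

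$$z(\mathbf m,\mathbf t)=\sum_h\Big(\sum_xm^h_xt^h_x-c^h\Big(\sum_xt^h_x\Big)\Big).$$

The pair $(x,h)$ is *diverted* if $t^h_x<D^h_x(\mathbf m_x)$ and $m^h_x<q^h_x$. The leader then undercuts the competitor without serving the whole load. A plan is *direct* if it has no diverted pair. It is *admissible* if, for each diverted pair $(x,h)$, some ILA $y$ satisfies

$$q^h_y=m^h_y\le m^h_x.\tag{4}$$

**Proposition 3.** *The value $z^*$ is the maximum of $z$ over admissible plans, and $z^o$ is its maximum over direct plans. Both are attained.*

*Moreover, for every profile $\mathbf p$ and every GNE for $\mathbf p$, there are a profile $\mathbf p^*\le\mathbf q$ and a GNE for $\mathbf p^*$ such that, in each slot $h$:*

1. *the leader sells the same total quantity as before, for at least the same revenue;*
2. *at most one ILA sells energy, and it covers these sales by purchases from the competitor;*
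3. *an ILA $x$ buys from this reseller only if $x$ is not GS and $q^h_{\min}\le p^h_x<q^h_x$.*

The proof relies on the next lemma, which is an instance of the extremal element argument for Z-functions, see Tamir (1974).

**Lemma 3.** *Let $x$ be GS, $\mathbf m\le\mathbf q_x$ and $\mathbf t\le D_x(\mathbf m)$. There is an $\mathbf m^*$ with $\mathbf m\le\mathbf m^*\le\mathbf q_x$ and $\mathbf t\le D_x(\mathbf m^*)$ such that, in each slot, $t^h=D^h_x(\mathbf m^*)$ or $m^{*h}=q^h_x$.*

*Proof of Lemma 3.* The set $\{\mathbf m':\mathbf m\le\mathbf m'\le\mathbf q_x,\ D_x(\mathbf m')\ge\mathbf t\}$ is nonempty and compact. Let $\mathbf m^*$ maximize the sum of the coordinates on it. If both equalities fail in slot $h$, raise $m^{*h}$ slightly. The constraints of slot $h$ still hold by continuity, and the others hold by the GS property. This contradicts maximality. □

*Proof of Proposition 3.*

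**Claim 1.** A GNE for $\mathbf p$ yields an admissible plan with $\mathbf m=\min\{\mathbf p,\mathbf q\}$ that has, in each slot, the same total sales and at least the same revenue. If the GNE is exchange-free, the plan is direct.

*Proof.* Fix $h$ and view the purchases as a flow from sellers to buyers. A nonnegative flow is a sum of flows on cycles and on paths that lead from nodes with net outflow to nodes with net inflow (Ahuja et al., 1993, Theorem 3.5). The net inflow of an ILA $x$ is $d^h_x\ge0$, so every path starts at a supplier. Let $t^h_x$ be the total flow on the paths from $\hat s$ that end at $x$. Then $0\le t^h_x\le d^h_x=D^h_x(\mathbf m_x)$ and $\sum_xt^h_x=\sum_xe^h_{x\hat s}$.

By (E3) and (3), the numbers $m^h_y$ are nondecreasing along each path. Consider a path from $\hat s$ whose first ILA is $y$ and whose last is $x$. By (E2), it earns the leader $p^h_y=m^h_y\le m^h_x$ per unit. The revenue is thus at most $\sum_xm^h_xt^h_x$.

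If $t^h_x<d^h_x$, some path from $\bar s$ ends at $x$, and its first ILA $y$ satisfies (4). In an exchange-free GNE we have $y=x$, so $(x,h)$ is not diverted. This proves Claim 1.

**Claim 2.** An admissible plan is realized by a GNE for the profile $\mathbf m$ in which $e^h_{x\hat s}=t^h_x$, property 2 holds, and only diverted ILAs buy from the reseller.

*Proof.* Give the consumers the loads prescribed by (E1). In a slot with a diverted ILA, let $y_h$ minimize $q^h_y$ among the ILAs with $m^h_y=q^h_y$. It is not diverted, and $m^h_{y_h}\le m^h_x$ for every diverted $x$ by (4).

Each $x$ buys $t^h_x$ from the leader. It buys the rest of its load from $y_h$ if it is diverted, and from the competitor otherwise. In addition, $y_h$ buys from the competitor what it resells. Condition (E2) holds by construction, and (E3) follows from the equality case of (3). Proposition 2 now gives Claim 2.

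The two claims identify $z^*$ and $z^o$. The sets of admissible and of direct plans are bounded and contain $(\mathbf q,0)$. They are also closed, being defined by finite unions and intersections of closed conditions. Hence the maxima are attained.

Finally, take the plan of Claim 1 and apply Lemma 3 to every GS ILA, keeping $\mathbf t$ fixed. Revenues do not decrease, and no GS ILA remains diverted. A price equal to the competitor's price is left unchanged, so (4) still holds for the remaining diverted pairs. For such a pair, $m^h_x<q^h_x$ gives $m^h_x=p^h_x$, and (4) gives $p^h_x\ge q^h_{\min}$. Claim 2 completes the proof. □

### 4.2. Exactness of the revisited optimistic approach

**Proposition 4.** *Consider a profile $\mathbf p$ and a GNE for $\mathbf p$. Assume that $T\mapsto p^h_aT-c^h(T)$ is nondecreasing on $[0,W]$ for every pair $(a,h)$ such that $a$ is not GS and $q^h_{\min}\le p^h_a<q^h_a$. Then some profile admits an exchange-free GNE with at least the same profit.*

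*In particular, $z^o=z^*$ if, for every aggregator $a$ and every slot $h$, either $q^h_a=q^h_{\min}$ or $T\mapsto q^h_{\min}T-c^h(T)$ is nondecreasing on $[0,W]$.*

*Proof.* Take the last plan in the proof of Proposition 3. The assumption applies to each of its diverted pairs $(a,h)$, and the price of such a pair is $p^h_a$. Raise $t^h_a$ to $D^h_a(\mathbf m_a)$, one pair at a time. Total sales stay in $[0,W]$, the profit does not decrease, and the final plan is direct. Under the second condition, the assumption holds for every $\mathbf p$. □

The assumption is implied by (M). It is also void in a slot where (H2) holds, since then $q^h_a=q^h_{\min}$. Proposition 4 thus contains the result of ABLN, and replaces "(M) and [(H1) or (H2)]" by "(M) or (H2)". We now determine the markets in which no condition is needed.

**Proposition 5.** *Fix the ILAs and the consumers, with $|\mathcal N|\ge2$. The following are equivalent:*

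*(i) $z^o=z^*$ for all $\mathbf q\ge0$ and all continuous costs;*

*(ii) $z^o=z^*$ for all $\mathbf q\ge0$ and all increasing linear costs;*

*(iii) every ILA is GS.*

*If the end users have positive base demands in all slots, these statements are also equivalent to:*

*(iv) $\mathcal A=\emptyset$ or $|H|\le2$.*

*Proof.* Proposition 4 gives (iii) ⇒ (i), and (i) ⇒ (ii) is clear. The statement on (iv) follows from Proposition 1. It remains to prove (ii) ⇒ (iii).

Suppose that $a$ is not GS. There are then price vectors $\mathbf m^\circ\le\mathbf q_a$, equal in some slot $f$, such that

$$\theta:=D^f_a(\mathbf m^\circ)>D^f_a(\mathbf q_a).$$

By Lemma 1(a), we can take both vectors positive. Use $\mathbf q_a$ as the competitor's prices for $a$, and put $\mathbf q_y=0$ for all $y\ne a$. For a large integer $n$, take the unit costs $k^f=q^f_a-1/n$ and $k^h=n$ for $h\ne f$.

Consider the plan with $\mathbf m_a=\mathbf m^\circ$, $t^f_a=\theta$ and all other entries zero. It is admissible, because any $y\ne a$ satisfies (4). Hence $z^*\ge\theta/n$.

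If (ii) holds, then for each large $n$ some direct plan $(\mathbf m,\mathbf t)$ has profit at least $\theta/n$. The ILAs other than $a$ contribute at most zero. With $Q=\max_hq^h_a<n$, we get

$$\theta/n\le(m^f_a-k^f)\,t^f_a-(n-Q)\sum_{h\ne f}t^h_a .$$

Since $m^f_a-k^f\le1/n$ and $\theta>0$, this implies

$$t^f_a\ge\theta,\qquad m^f_a>q^f_a-1/n,\qquad\sum_{h\ne f}t^h_a\le\frac{W}{n(n-Q)}.$$

Along a subsequence, $\mathbf m_a$ converges to some $\tilde{\mathbf m}\le\mathbf q_a$, with $\tilde m^f=q^f_a$ and $D^f_a(\tilde{\mathbf m})\ge\theta$.

Let $h$ be a slot with $\tilde m^h<q^h_a$, so that $h\ne f$. The plans are direct, so $D^h_a(\mathbf m_a)=t^h_a$ for large $n$ in the subsequence. Therefore $D^h_a(\tilde{\mathbf m})=0$. Lemma 1(b) now gives $D_a(\mathbf q_a)=D_a(\tilde{\mathbf m})$, which contradicts $D^f_a(\mathbf q_a)<\theta$. □

### 4.3. A market in which the whole profit depends on exchanges

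Take three slots, one local agent $\ell$, and one aggregator $a$ with one end user. Both consumers have $\mathbf d^0=\mathbf b=(1,1,1)$. Let

$$\mathbf q_a=(8,8,0),\qquad\mathbf q_\ell=(5,8,0),\qquad\mathbf k=(9,7,1).$$

We show that $z^o=0$ and $z^*\ge1/6$.

For prices $(m^1,m^2,0)$ with $|m^1-m^2|\le3\le m^1+m^2$, we have

$$D_a=(1-\tau,\ 1-\tau,\ 1+2\tau),\qquad\tau=\min\{1,\ (m^1+m^2-3)/12\}.\tag{5}$$

Indeed, if $m^1+m^2\le15$, then $\boldsymbol\rho=\frac12(3+m^1-m^2,\ 3+m^2-m^1,\ 0)$ and Lemma 2(a) applies. Otherwise, lower both prices equally until their sum is 15, and use Lemma 1(b).

Let $\mathbf m_a=\mathbf m_\ell=(5,8,0)$, so that $D_a=(1/6,1/6,8/3)$. Let the leader serve only $a$, and only in slot 2. The only diverted pair is $(a,1)$, for which $\ell$ satisfies (4). The profit is $1/6$.

Now consider a direct plan. A positive margin requires a price above 7 in slot 2. The local agent consumes nothing at such a price, because $m^3_\ell=0$ forces $\lambda\le2$ in (1). Suppose that the aggregator has prices $(m^1,m^2,0)$ with $m^2>7$, and let $\mathbf d$ be its load.

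- If $m^1=8$, then $d^2=0$ by (5).
- If $m^1<8$, the leader must serve all of $d^1$ and loses more than 1 per unit on it, while it gains at most 1 per unit on $d^2$. Moreover $d^1\ge d^2$. For $m^1>m^2$ this follows from (5). For $m^1\le m^2$, if we had $d^1<d^2$, swapping these coordinates would give a second minimizer.

No direct plan has a positive profit, so $z^o=0$.

The low price quoted in slot 1 reduces the reward that the aggregator pays in slot 3, and this keeps some load in the profitable slot 2. The reseller allows the leader to quote that price without supplying the energy. The second condition of Proposition 4 fails here at the single pair $(a,1)$. Since some optimal profile always satisfies (H1) by Proposition 3, the example also shows that (H1) alone is not sufficient.

## 5. Global resolution

In all statements on complexity, the data are rational and encoded in binary.

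### 5.1. Polynomial cases

For $\mathcal A=\emptyset$, consider the following problem, in which $\boldsymbol\xi_\ell$ is the scaled shift of $\mathbf d_\ell$:

$$
(P^{cv})\qquad\max_{\mathbf d,\mathbf t,\boldsymbol\lambda}\ \sum_\ell\big(\lambda_\ell W_\ell-\boldsymbol\xi_\ell\cdot\mathbf d_\ell-\mathbf q_\ell\cdot(\mathbf d_\ell-\mathbf t_\ell)\big)-\sum_hc^h\Big(\sum_\ell t^h_\ell\Big)
$$

$$\text{s.t.}\quad\mathbf d_\ell\in\Delta_\ell,\qquad0\le\mathbf t_\ell\le\mathbf d_\ell,\qquad0\le\lambda_\ell-\xi^h_\ell\le q^h_\ell\qquad\forall\ell,h.$$

The concavity of the revenue obtained from a quadratic follower is also the starting point of Shomalzadeh et al. (2021). Here Lemma 3 additionally removes the exchanges and the choice of which loads to leave to the competitor.

**Proposition 6.** *Let $\mathcal A=\emptyset$. The value of $(P^{cv})$ is $z^*$, and each of its optimal solutions gives an optimal direct plan through $m^h_\ell=\lambda_\ell-\xi^h_\ell$. The problem is convex if the costs are convex, and solvable in polynomial time if they are convex quadratic.*

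*Proof.* At a feasible point, (1) gives $\mathbf d_\ell=D_\ell(\mathbf m_\ell)$, so $(\mathbf m,\mathbf t)$ is a plan. Since $\lambda_\ell W_\ell-\boldsymbol\xi_\ell\cdot\mathbf d_\ell=\mathbf m_\ell\cdot\mathbf d_\ell$, the objective equals

$$z(\mathbf m,\mathbf t)-\sum_\ell(\mathbf q_\ell-\mathbf m_\ell)\cdot(\mathbf d_\ell-\mathbf t_\ell).\tag{6}$$

The subtracted sum is nonnegative, and it vanishes exactly for direct plans. By Lemma 3, some direct plan has profit at least $z(\mathbf m,\mathbf t)$. Hence $z(\mathbf m,\mathbf t)\le z^o=z^*$, and (6) is at most $z^*$.

Conversely, take an optimal direct plan, with $\mathbf d_\ell$ and $\lambda_\ell$ given by (1). We have $\lambda_\ell\ge0$, since otherwise the total load would be less than $W_\ell$. The number $\lambda_\ell-\xi^h_\ell$ equals $m^h_\ell$ when $d^h_\ell>0$. When $d^h_\ell=0$, it equals $\lambda_\ell+d^{h,0}_\ell/b^h_\ell$, which lies in $[0,m^h_\ell]$. The point is thus feasible. Prices have changed only in slots without load, so its value is $z^*$.

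It follows that the subtracted sum in (6) vanishes at every optimal solution. Finally, $\boldsymbol\xi_\ell\cdot\mathbf d_\ell$ is a convex quadratic function, and rational convex quadratic programs are solvable in polynomial time (Kozlov et al., 1980). □

The next result also covers markets in which exchanges are needed.

**Proposition 7.** *For fixed $|H|$ and linear costs, (TDSM) can be solved in polynomial time, for arbitrary competitor prices and any numbers of ILAs and end users.*

*Proof.* For each slot, choose a reseller $y_h$ or none. There are $(|\mathcal N|+1)^{|H|}$ choices. Impose $m^h_{y_h}=q^h_{y_h}$, and allow $t^h_x<D^h_x(\mathbf m_x)$ only if slot $h$ has a reseller and $m^h_x\ge q^h_{y_h}$. Such plans are admissible. Every admissible plan arises in this way: let $y_h$ minimize $q^h_y$ among the ILAs with $m^h_y=q^h_y$, if there are any.

For a fixed choice, the problem separates over the ILAs. By linearity, we can take each $t^h_x$ equal to $0$ or to $D^h_x(\mathbf m_x)$. For each $x$, enumerate the set $K$ of fully served slots, which must contain the slots without a reseller. It remains to maximize $\sum_{h\in K}(m^h-k^h)D^h_x(\mathbf m)$ over a box in $\mathbb R^H$.

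The KKT system behind (1) or (2) has at most $2|H|$ complementary pairs. It becomes linear in the prices, the variables and the multipliers once we choose which member of each pair vanishes. The graph of $D_j$ is therefore a union of at most $4^{|H|}$ polyhedra, computed by eliminating a fixed number of variables. On the projection of each polyhedron to the price space, $D_j$ has a convex graph and is thus affine. The hyperplanes that define these projections, for all consumers of $x$, cut the box into polynomially many polytopes. On each of them the objective is quadratic.

In fixed dimension, these polytopes and their faces can be listed in polynomial time. A maximizer lies in the relative interior of some face, and is a stationary point of the quadratic function on the affine hull of that face. These stationary points form an affine set on which the function is constant. For each face, a linear program finds such a point in the face if there is one. The best point found is optimal. □

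### 5.2. Hard cases

**Proposition 8.** *Deciding whether $z^*$ is at least a given number is NP-hard in each of the following cases:*

*(a) one aggregator with one end user, no local agent, and linear costs;*

*(b) two slots, one end user per aggregator, no local agent, and increasing convex quadratic costs.*

*This holds even if (H2) holds in every slot, with common price $q^h$, and each function $T\mapsto q^hT-c^h(T)$ is nondecreasing on $[0,W]$.*

*Proof.* We reduce from Partition, which is NP-complete (Karp, 1972). After scaling, it asks whether positive rationals $w_1,\dots,w_n$ with sum 2 have a subfamily with sum 1.

Both constructions satisfy the additional conditions of the statement. Hence $z^*=z^o$ by Proposition 4, and in a direct plan the leader loses nothing by serving all the load. It only has to choose the discounts $\boldsymbol\delta=\mathbf q-\mathbf m\ge0$.

*Case (a).* The slots are $1,\dots,n$ and an extra slot $\star$, with the following data.

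| Slot | $b^h$ | $d^{h,0}$ | $q^h$ | $k^h$ |
|---|---|---|---|---|
| $h\le n$ | $w_h$ | $2w_h$ | 29 | 1 |
| $\star$ | 1 | $1/2$ | 32 | 32 |

We have $\sum_hb^h=3$ and $\bar q=30$. Put $\tau=-\xi^\star\le1/2$. The profit is $112+28\tau-\boldsymbol\delta\cdot\mathbf d$, and

$$\rho^h=1+2\xi^h+\bar\delta-\delta^h\qquad(h\le n).$$

We show that $z^*\ge225/2$ exactly when the Partition instance has a solution.

Suppose that $\sum_{h\in J}w_h=1$. Take $\delta^h=9/2$ and $\xi^h=1$ on $J$, and take $\delta^h=0$ and $\xi^h=-1/2$ elsewhere. Then $\bar\delta=3/2$. The number $\rho^h$ equals $0$ on $J$, $3/2$ in the other slots $h\le n$, and $3$ in slot $\star$. By Lemma 2(a), this load is the aggregator's response. The profit is $126-27/2=225/2$.

Conversely, suppose that the profit is at least $225/2$, so that $\tau>0$. Let $J$ be the set of rewarded slots $h\le n$ with $d^h>0$, and put $\sigma=\sum_{h\in J}w_h$. A slot outside $J$ is $\star$, or minimizes $\xi^h$, or has $\xi^h=-2$. In all three cases $\xi^h\le-\tau$. Since $\sum_hb^h\xi^h=0$, the set $J$ is nonempty, and the mean $\eta=\sigma^{-1}\sum_{h\in J}w_h\xi^h$ satisfies

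$$\sigma\eta\ge(3-\sigma)\tau>0.\tag{7}$$

Lemma 2(b) gives $\delta^h\ge\bar\delta+1+2\xi^h$ on $J$. Summing with the weights $w_h$ yields $3\bar\delta\ge\sigma(\bar\delta+1+2\eta)$, that is,

$$\bar\delta+1+2\eta\ge\frac{3(1+2\eta)}{3-\sigma}.$$

We now use Jensen's inequality, the identity $(1+2\eta)(2+\eta)=9\eta+2(\eta-1)^2$, and (7):

$$
\begin{aligned}
\boldsymbol\delta\cdot\mathbf d&\ge\sum_{h\in J}w_h(\bar\delta+1+2\xi^h)(2+\xi^h)\ \ge\ \sigma(\bar\delta+1+2\eta)(2+\eta)\\
&\ge\frac{3\sigma}{3-\sigma}\big(9\eta+2(\eta-1)^2\big)\ \ge\ 27\tau .
\end{aligned}
$$

The profit is thus at most $112+\tau\le225/2$. Equality forces $\tau=1/2$, $\eta=1$ and equality in (7). Hence $\sigma=1$.

*Case (b).* There are a peak slot $P$ and an off-peak slot $O$, with

$$q^P=16,\qquad q^O=15,\qquad c^P(T)=8T+T^2,\qquad c^O(T)=T.$$

The end user of aggregator $j\in\{1,\dots,n\}$ has $\mathbf b=\mathbf d^0=(w_j,w_j)$, so $W=4$. Write its load as $d^P_j=w_j(1-\eta_j)$ and $d^O_j=w_j(1+\eta_j)$, and put $Y=\sum_jw_j\eta_j$. The profit is

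$$40+10Y-Y^2-\sum_j\boldsymbol\delta_j\cdot\mathbf d_j .$$

If $\eta_j>0$, Lemma 2(b) gives $\delta^O_j\ge1+4\eta_j$, and so

$$\boldsymbol\delta_j\cdot\mathbf d_j\ge w_j(1+4\eta_j)(1+\eta_j)=w_j\big(9\eta_j+(2\eta_j-1)^2\big).$$

Since also $\boldsymbol\delta_j\cdot\mathbf d_j\ge0$, we have $\boldsymbol\delta_j\cdot\mathbf d_j\ge9w_j\eta_j$ in all cases, with equality only if $\eta_j\in\{0,1/2\}$. The profit is therefore at most $40+Y-Y^2\le161/4$. Equality requires $Y=1/2$ and $\eta_j\in\{0,1/2\}$ for all $j$, which gives a subfamily with sum 1.

Conversely, given such a subfamily, grant its members a discount of 3 in slot $O$, and grant no other discount. By Lemma 2(a), $\eta_j=1/2$ for these members and $\eta_j=0$ for the others. The profit is $161/4$. □

## 6. Conclusion

In the optimistic version of (TDSM), the leader needs exchanges for one purpose only: quoting a low price to an aggregator without serving the resulting load. One reseller per slot is enough for this. With at least two ILAs, the gross substitutes property characterizes the markets in which the need never arises. Aggregators are also responsible for the computational difficulty, since without them and with convex costs the model is a convex program.

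Our reductions use Partition, so they do not exclude pseudo-polynomial algorithms or approximation schemes. These questions are left open, as is the analysis of the semi-optimistic and pessimistic variants.

## Appendix A. Nonnegativity of the loads

Suppose that local agents may have negative loads. Take two slots and two local agents $x,y$, with $\mathbf b=(2,2)$, $\mathbf d^0_x=(1,0)$ and $\mathbf d^0_y=(0,2)$. Let $\mathbf q_x=\mathbf q_y=(1,2)$ and $\mathbf k=(1/2,7/4)$. The profit is at most $3/2$, with equality only if the leader sells all three units in slot 1 at price 1.

Take $\mathbf p=\mathbf q$, with all resale prices at their upper bounds. The optimal loads are $(2,-1)$ for $x$ and $(1,1)$ for $y$. They are part of a GNE in which both agents buy from the leader in slot 1 and $y$ buys one unit from $x$ in slot 2. This GNE has profit $3/2$, and (H1), (H2) and (M) all hold.

Without exchanges, loads are nonnegative. If $y$ pays 1 in slot 1 and at most 2 in slot 2, then by (1) it consumes at most one unit in slot 1. The profit $3/2$ therefore cannot be reached.
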